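# Error Bounds for Predicting Solutions of Similar Linear Programming Problems using Boosting Trees: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boost-LP algorithm of Banerjee and Roy (2015) predicts the solution of a linear programming (LP) problem from the solutions of similar problems. Their main theorem bounds the resulting error in the objective value. We show that this theorem is false as stated, so it has no proof at full strength. For every similarity tolerance, there is a fixed training set on which the error is unbounded over admissible test problems while the claimed bound stays bounded. We then give a short proof of a corrected guarantee. It requires a training problem with a bounded feasible region and an explicit smallness condition on the change in the constraint matrix, and it uses the observed distance between the prediction and the training solution. Under two further assumptions on the predictor, it recovers the original formula with one correction term. Examples show why these changes are needed.

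**Keywords:** Linear programming, boosting trees, sensitivity analysis, duality, counterexample

## 1. Introduction

Planning systems often solve many integer programs with nearly the same data, and branch-and-bound turns each of them into many related LP problems. Boost-LP replaces these LP solves by queries to a regression model. It prunes the search tree using a bound on the prediction error, given in Theorem 12 of Banerjee and Roy (2015). We refer to that report as BR.

The argument in BR uses Cramer's rule, determinant expansions, a count of differently labeled basic variables, and the outer radii of boxes. It cannot be simplified into a valid proof, because its conclusion is false. Two nearly parallel constraints can be tilted very slightly so that their intersection moves arbitrarily far. The tilted problem remains similar to the original, but a tree model has only finitely many outputs and cannot follow the optimum.

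In this paper, we turn that observation into a counterexample (Theorem 5). We then prove a corrected bound for bounded training regions and sufficiently small matrix perturbations (Theorem 6). Its proof needs only LP duality and the triangle and Cauchy-Schwarz inequalities. If the basic variables are labeled correctly and the prediction follows the block model used in BR's argument, we recover their formula with one added term (Corollary 7). That term vanishes when the test problem only changes the costs or appends equality constraints. These positive results have hypotheses that the original statement lacks.

## 2. Related Work

The relevant work falls into three groups.

**Learning LP solutions:** Boost-LP appears in Banerjee and Roy (2010). Our statements concern the 2015 version, for which we know of no other proof and no earlier correction. We keep three ideas from BR: comparison with one training solution, the passage from coordinate errors to objective error by Cauchy-Schwarz, and the counting argument in Corollary 7. Klamkin et al. (2025) take a different route and certify learned solutions through the duality gap of a feasible primal-dual pair.

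**Perturbation theory:** It is classical that LP sensitivity depends on conditioning (Hoffman, 1952; Robinson, 1975; Renegar, 1994). Our main counterexample is an instance of this phenomenon, arranged to meet the hypotheses of BR. Lemma 4 is a Hoffman-type estimate. It combines a residual inequality of the kind due to Oettli and Prager (1964) with the usual absorption step for perturbed linear systems (Higham, 2002, Chapter 7).

**Reuse of dual solutions:** Gleixner and Weltge (2013) derive reusable variable bounds from the duals of the problems that minimize and maximize each variable. We use the same auxiliary problems. Deza et al. (2026) reuse nominal dual solutions to bound optimal values from below when all the data change and all variables have finite bounds. They also show that their error estimate needs a regularity assumption when the matrix changes.

We claim no novelty for these techniques. Our contribution is to refute the Boost-LP guarantee and to repair it with them.

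## 3. Boost-LP Algorithm

We recall the parts of BR that we need. All norms are Euclidean.

### 3.1 Similar LP Problems

An LP problem has the form

$$\min\ c^Tx \quad\text{s.t.}\quad Ax=b,\quad x\ge 0,$$

with $A\in\Re^{m\times n}$, $m<n$, and a finite optimal value. We write $a_1,\dots,a_n$ for the columns of $A$ and put $a_{n+1}=b$. Let $S$ index the *structural* variables, which are those that are neither slack nor surplus. The costs vanish outside $S$.

**Definition 1** *Let $\xi=(\xi_c,\xi_1,\dots,\xi_{n+1})$ have entries in $(0,1)$. Problems $(A,b,c)$ and $(\bar A,\bar b,\bar c)$ in the same variables are $\xi$-similar if*

$$\|c-\bar c\|\le\xi_c(\|c\|+\|\bar c\|),\qquad \|a_j-\bar a_j\|\le\xi_j(\|a_j\|+\|\bar a_j\|)\quad(1\le j\le n+1).$$

*Shorter columns are padded with zeros.*

The $N$ training problems are grouped into clusters of pairwise $\xi$-similar problems. The following is BR's condition for a test problem to belong to the resulting problem space.

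**Definition 2** *A test problem is admissible if it is $\xi$-similar to every member of some cluster, its feasible region meets that of some training problem, and its cost vector lies in the smallest axis-aligned box containing the training cost vectors.*

### 3.2 Regression Model

Training problem $k$ supplies its optimal solution $x_k^*$ and the predictor vector $(x_k^*,c_k)$. Consecutive sorted training values of $x_i^*$ differ by at most a threshold $\zeta_i$. Extra training problems are generated only when this spacing condition fails.

For each $i$, gradient boosting (Hastie et al., 2009) fits a function $f_i$ to these values. The function is a constant plus $\nu$ times a sum of $W$ trees, each with $J$ leaves, where $\nu\in(0,1)$ and $N\ge WJ$. Every split separates training points by a threshold on one coordinate. In particular, $f_i$ takes finitely many values.

For a test problem, the algorithm labels a set $L$ of $m$ variables as basic and computes the associated basic solution $d$. It predicts $x_i^e=f_i(d,c)$ and $z^e=c^Tx^e$. Our examples use two cases of the labeling rules:

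- If there are exactly $m$ structural variables, they form $L$.
- If there are more, the excess variables are dropped from among those that are basic in no similar training optimum.

### 3.3 The Claimed Guarantee

Consider a similar training problem $(\bar A,\bar b,\bar c)$ with optimal basis $\bar B$ and solution $\bar x$. Let $l_i$ and $u_i$ be the least and greatest values of $x_i$ over its basic feasible solutions. Equations (22) and (23) of BR define

$$G_i=\max\Big\{u_i(1+\rho_i)-\bar x_i,\ \bar x_i-\frac{l_i}{1+\rho}\Big\},\qquad H_i=u_i(1+\rho_i).\tag{1}$$

To specify $\rho$ and $\rho_i$, let $s_j$ be the sum of the entries of $\bar a_j$, and put $\epsilon_j=2\xi_js_j/(1-\xi_j)$ as in their Appendix B. Then

$$\rho=\Big|\max_{j\le n}\epsilon_j\cdot\sum_{j\in L}s_j\Big|,\qquad \rho_i=\Big|\max_{j\le n+1,\,j\ne i}\epsilon_j\cdot\Big(s_{n+1}+\sum_{j\in L\setminus\{i\}}s_j\Big)\Big|.$$

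Let $G_{i,\max}$ be the largest $G_i$ over similar training problems in which $x_i$ is basic. Let $H_{i,\max}$ be the largest $H_i$ over those in which it is non-basic. Put $K=N-WJ+1$ and $x^*_{i,\min}=\min_k x^*_{i,k}$.

Theorem 12 of BR asserts that the optimal value $z^*$ of every admissible test problem satisfies

$$|z^*-z^e|\le\|c\|\Big[\sum_{i\in I_1}(G_{i,\max}+K\zeta_i)^2+\sum_{i\in I_2}(H_{i,\max}+K\zeta_i)^2+\sum_{i\in I_3}\big((N-1)\zeta_i+x^*_{i,\min}\big)^2\Big]^{1/2}.\tag{2}$$

Here $I_1$, $I_2$, and $I_3$ consist of the structural variables in $L\cap\bar B$, $L\setminus\bar B$, and $\bar B\setminus L$, respectively. BR write the sums with $m-n_d$, $n_d$, and $n_d$ terms, where $n_d$ minimizes an expression in the training constants. Our refutation holds for any choice of $n_d$. In Corollary 7, the sums run over the three sets just defined.

## 4. Theoretical Results

Lemma 3 exhibits similar problems whose optima are arbitrarily far apart, and it leads to the refutation in Theorem 5. Lemma 4 gives a condition that excludes this behavior, and it leads to Theorem 6 and Corollary 7. We use no lemma from BR. The only external result is LP duality (Schrijver, 1986, Section 7.4): if $\max\{g^Tx: Ax=b,\ x\ge0\}$ is finite, then it equals $b^Ty$ for some $y$ with $A^Ty\ge g$.

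### 4.1 Relations between Training and Test Problems

For $t\ge2$, let $LP(t)$ be the following problem, in which $x_3$ and $x_4$ are slack variables:

$$\begin{aligned}\min\quad&-x_1\\ \text{s.t.}\quad&(1+1/t)\,x_1-x_2+x_3=1,\\ &(-1+1/t)\,x_1+x_2+x_4=1,\qquad x\ge0.\end{aligned}$$

**Lemma 3** *The feasible region of $LP(t)$ is bounded and contains $(0,0,1,1)$. Its unique optimum is $(t,t,0,0)$. If $T\ge\max\{2,1/(2\xi_1)\}$, the problems $LP(t)$ with $t\ge T$ are pairwise $\xi$-similar.*

**Proof** The point $(0,0,1,1)$ satisfies both equations. Their sum is $2x_1/t+x_3+x_4=2$, which bounds $x_1,x_3,x_4$, and hence also $x_2$. It gives $x_1\le t$, with equality exactly when $x_3=x_4=0$. In that case $x_2=t$.

Only the first column depends on $t$, and its norm is at least $\sqrt2$. For $t,t'\ge T$, the first columns differ in norm by at most $\sqrt2/T\le2\sqrt2\,\xi_1$. ■

We now quantify how far a feasible region can move. Fix a *reference* training problem $(\bar A,\bar b,\bar c)$ with a bounded feasible region. Then $l_i$ and $u_i$ are the extreme values of $x_i$ on that region. Applying duality to the objectives $\pm x_i$ gives vectors $y_i^\pm$ with

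$$\bar A^Ty_i^\pm\ge\pm e_i,\qquad \bar b^Ty_i^+=u_i,\qquad \bar b^Ty_i^-=-l_i,\tag{3}$$

where $e_i$ is the $i$-th unit vector. Put $\kappa_i=\max\{\|y_i^+\|,\|y_i^-\|\}$.

Delete trailing rows of the test system, or append zero rows, until it has as many rows as $\bar A$. Every feasible test point satisfies the resulting system $\tilde Ax=\tilde b$. Choose any numbers $\alpha_j\ge\|\tilde a_j-\bar a_j\|$ for $1\le j\le n+1$, and define

$$q=\sum_{j=1}^n\alpha_j\kappa_j,\qquad \sigma=\frac{\alpha_{n+1}+\sum_{j=1}^n\alpha_ju_j}{1-q}\quad\text{when }q<1.$$

**Lemma 4** *If the reference region is bounded and $q<1$, every feasible test point satisfies $l_i-\kappa_i\sigma\le x_i\le u_i+\kappa_i\sigma$ for all $i$.*

**Proof** Let $R=\|\bar Ax-\bar b\|$. Since $x\ge0$, (3) gives $\pm x_i\le(y_i^\pm)^T\bar Ax\le\bar b^Ty_i^\pm+\kappa_iR$. That is,

$$l_i-\kappa_iR\le x_i\le u_i+\kappa_iR.$$

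Using $\tilde Ax=\tilde b$ and then these upper bounds, we get

$$R=\|(\bar A-\tilde A)x-(\bar b-\tilde b)\|\le\alpha_{n+1}+\sum_{j=1}^n\alpha_jx_j\le\alpha_{n+1}+\sum_{j=1}^n\alpha_ju_j+qR.$$

Hence $R\le\sigma$. ■

If $\tilde A=\bar A$, we may take $\alpha_1=\dots=\alpha_n=0$, so $q=0$ however $b$ and $c$ change. In general, similarity gives $\|a_j-\bar a_j\|\le\xi_j(2\|\bar a_j\|+\|a_j-\bar a_j\|)$. Deleting rows cannot increase a distance, so the choice

$$\alpha_j=\frac{2\xi_j}{1-\xi_j}\|\bar a_j\|\tag{4}$$

is valid for all test problems similar to the reference. With this choice, $q<1$ whenever $\xi_1,\dots,\xi_n$ are small enough for that reference.

### 4.2 Performance Bounds

We first show that similarity alone does not suffice.

**Theorem 5** *Fix any $\xi$, any thresholds with $\zeta_1,\zeta_2>0$, any boosting parameters and loss function, and any $N\ge\max\{2,WJ\}$. There are $N$ training problems with $m=2$ and $n=4$, and a family of admissible test problems, on which $|z^*-z^e|$ is unbounded while the right side of (2) is bounded. Thus Theorem 12 of BR is false.*

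**Proof** Take $T$ as in Lemma 3 and $h=\min\{\zeta_1,\zeta_2\}$. Train on $LP(T+kh)$ for $0\le k<N$. These problems form one cluster and satisfy the spacing condition. By Lemma 3, every $LP(t)$ with $t\ge T$ is admissible.

All these test problems have the same cost vector, the same labels $L=\{1,2\}$, and the same similar training problems. The right side of (2) therefore does not depend on $t$. But $z^*=-t$, whereas $z^e$ takes finitely many values. ■

In this family, all feasible regions are bounded, all optima are unique and nondegenerate, and the labels are correct. The proof also refutes (2) with any other finite constants determined by the training data, the parameters, and the labels.

The step that fails here is Lemma 9 of BR. Its proof expands a trace involving an inverse basis matrix using the entries of the matrix itself. It then takes no account of the perturbed determinant approaching zero, and in $LP(t)$ this determinant is $2/t$.

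For the corrected bound, let $\bar x$ be the reference solution and put

$$\hat G_i=\max\{u_i-\bar x_i,\ \bar x_i-l_i\}+\kappa_i\sigma,\qquad r_i=|x_i^e-\bar x_i|.$$

**Theorem 6** *Suppose that the reference region is bounded and $q<1$. Let $B$ contain the support of an optimal test solution $x^*$. Then every prediction $x^e$, with $z^e=c^Tx^e$, satisfies*

$$|z^*-z^e|\le\|c\|\Big[\sum_{i\in S\cap B}(\hat G_i+r_i)^2+\sum_{i\in S\setminus B}(x_i^e)^2\Big]^{1/2}.\tag{5}$$

**Proof** Lemma 4 gives $|x_i^*-\bar x_i|\le\hat G_i$, so $|x_i^*-x_i^e|\le\hat G_i+r_i$. For $i\notin B$, we have $|x_i^*-x_i^e|=|x_i^e|$. Now apply Cauchy-Schwarz to $z^*-z^e=\sum_{i\in S}c_i(x_i^*-x_i^e)$. ■

The bound can be evaluated without solving the test problem. One may take $B=\{1,\dots,n\}$. Alternatively, one may maximize over sets of size $m$, since some optimum has at most $m$ nonzero entries. This amounts to selecting the $m$ largest values of $(\hat G_i+r_i)^2-(x_i^e)^2$, with the value zero assigned to indices outside $S$. Under (4), the $\hat G_i$ are computed offline from $2n$ LP problems per reference.

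The analysis in BR treats the labels as correct and the regression model as a partition of the sorted training values. Making these assumptions explicit recovers their formula.

**Corollary 7** *Suppose that the reference is $\xi$-similar to the test problem, its region is bounded, and $q<1$. Suppose also that:*

1. *$L$ contains the support of an optimal test solution.*
2. *For $i\in S\setminus(L\cup\bar B)$, we have $x_i^e=0$. For every other $i\in S$, the sorted training values of $x_i^*$ can be cut into $WJ$ nonempty consecutive blocks so that $\bar x_i$ and $x_i^e$ lie in the range of one block.*

*Then (2) holds after adding $\kappa_i\sigma$ to each $G_{i,\max}$ and $H_{i,\max}$. No addition is needed if the test problem arises from the reference by changing costs or appending equality constraints.*

**Proof** A block has at most $N-(WJ-1)=K$ entries. For structural $i\in L\cup\bar B$, the spacing condition therefore gives

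$$r_i\le K\zeta_i,\qquad 0\le x_i^e\le x^*_{i,\min}+(N-1)\zeta_i.$$

Since $\rho,\rho_i,l_i,u_i\ge0$, (1) gives $\hat G_i\le G_{i,\max}+\kappa_i\sigma$ for $i\in I_1$. For $i\in I_2$, we have $\bar x_i=l_i=0$, so $\hat G_i=u_i+\kappa_i\sigma\le H_{i,\max}+\kappa_i\sigma$. Substitute these estimates into (5) with $B=L$. For the last assertion, take every $\alpha_j=0$, so that $\sigma=0$. ■

## 5. Worked Examples

We give a numerical violation of (2) and then examine each change made in Section 4. All components of $\xi$ equal $0.1$ and $\nu=0.1$, as in BR's experiments. Sections 5.4 and 5.5 use squared loss and the standard initialization of boosting at the training mean.

### 5.1 A Numerical Violation

Train on $LP(t)$ for $N=4000$ equally spaced values of $t$ from $10$ to $11$. Take $W=500$, $J=8$, and $\zeta_1=\zeta_2=0.25$, so that $K=1$.

For $i=1,2$, each training problem has $l_i=0$ and $u_i=\bar x_i=t$. Also, $\rho_1=8/9$ and $\rho_2=(4/9)(2+2/t)<1$. Thus $G_{i,\max}=11$. The sets $I_2$ and $I_3$ are empty, so (2) promises an error of at most $11.25\sqrt2<16$.

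The predictor vectors of $LP(12)$ and $LP(50)$ lie on the same side of every split, so they receive the same prediction. Their optimal values differ by $38$. One of the two errors is therefore at least $19$.

### 5.2 Sharpness of the Perturbation Condition

Take reference $LP(T)$ and test problem $LP(t)$ with $t\ge T$. Choose $\alpha_1=\sqrt2(1/T-1/t)$ and all other $\alpha_j=0$. The vectors $y_1^+=(T/2,T/2)$ and $y_1^-=0$ satisfy (3). They give

$$\kappa_1=T/\sqrt2,\qquad q=1-T/t,\qquad u_1+\kappa_1\sigma=t=x_1^*.$$

So Lemma 4 is attained with equality for every $q\in[0,1)$. The choice $\alpha_1=\sqrt2/T$ gives $q=1$ and covers all $t\ge T$. Hence no finite bound holds in general at $q=1$.

### 5.3 Unbounded Feasible Regions

Train on the problems $\min x_1$ subject to $x_1-x_2-x_3=\beta$ and $x\ge0$, where $x_3$ is surplus. Use closely spaced values of $\beta\in[1,1.1]$, including $1$.

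To the problem with $\beta=1$, append the row $x_2/t^2=1/t$, where $t\ge10$. The resulting test problem is admissible, and we may take every $\alpha_j=0$. Its optimal value is $1+t$, so the error is unbounded as $t$ grows. The boundedness hypothesis therefore cannot be omitted.

### 5.4 Incorrect Labels

Let $M>10$. Give all problems the constraints $x_1+x_2/M+x_3=1$ and $x\ge0$, where $x_3$ is slack. Train on two clusters with costs $-\lambda(1,0,0)$ and $-\lambda(2M,1,0)$, for several values of $\lambda\in[1,1.1]$ including $1$. Every training optimum is $(1,0,0)$, so the model always predicts this point.

The test cost $(-1,-0.1,0)$ is admissible, and the labeling rules give $L=\{1\}$. The true optimum is $(0,M,0)$, so the error is $M/10-1$. However, $G_{1,\max}=1$, and the right side of (2) equals $\sqrt{1.01}\,(1+K\zeta_1)$ for every $M$.

Thus (2) fails even when the constraints never change. In this example, all hypotheses of Corollary 7 hold except assumption 1.

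### 5.5 The Regression Term

For $t=100,\dots,107$, train on the problems $\min\,(t/100)x_1$ subject to $x_1+x_2=t$, $x_2+x_3=1$, and $x\ge0$, where $x_3$ is slack. Their optima are $(t-1,1,0)$. Take $W=1$, $J=8$, and $\zeta_i=1$, so that $K\zeta_i=1$.

Use the problem with $t=100$ as the reference, and obtain an admissible test problem by changing its cost to $(1.005,0,0)$. Then $\sigma=0$, the labels are correct, and $\hat G_1=\hat G_2=1$.

The training mean of $x_1^*$ is $102.5$, and every leaf value is at least $-3.5$. Hence $x_1^e\ge102.15$, whereas $x_1^*=99$. The error is at least $3.15\|c\|$. Replacing $r_i$ by $K\zeta_i$ in (5) would give $\sqrt8\,\|c\|<2.83\|c\|$, so this replacement is invalid without a further assumption.

## 6. Conclusions

The objective error guarantee for Boost-LP fails at every similarity tolerance, and it can fail even when only the costs vary. For a bounded reference region and $q<1$, a short duality argument gives a computable replacement that is valid for any predictor. With correct labels and the block assumption, it yields the original formula plus a conditioning term. Our counterexamples concern the worst-case guarantee and do not contradict the observed errors or running times reported in BR.

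Like the original bound, the replacement contains the widths of the training region, so it need not tend to zero with $\xi$. A natural next step is to compare it, as a pruning rule, with the dual certificates discussed in Section 2.
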